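# LIMITS OF FINITE TERMINATION FOR EXTENDED CONIC FUNCTIONS UNDER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Lukšan's conjugate direction algorithms minimize an extended conic function of $n\ge4$ variables, in the regular case, with $2n+O(1)$ gradients and one perfect line search. They need a domain so large that its boundary is never met. This paper determines how far the result extends to deterministic algorithms that must stay in a given convex body and find an exact Kuhn–Tucker point. A perfect line search is counted as two evaluations. A bounded number of evaluations then suffices if and only if the body is a polytope. The optimal number is $2n+O(1)$ on a simplex, $n\log_26+O(1)$ on a box, and $\lfloor n/2\rfloor\log_2(m/n)+O(n)$ on the worst polytope with at most $m$ facets, $m\ge2n$. On every polytope two perfect line searches are enough and one is not.

## 1. INTRODUCTION

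Let $X\subset R^n$, $n\ge4$, be a compact convex set with nonempty interior, and let

$$F(x)=\varphi(q(x),l(x)), \tag{1.1}$$

where $q$ is a strictly convex quadratic function, $l(x)=c^Tx$ with $c\ne0$, and $\varphi\in C^2(R^2)$. The gradient of $F$ is

$$g=\sigma\nabla q+\tau c, \tag{1.2}$$

where $\sigma$ and $\tau$ are the partial derivatives of $\varphi$. We assume that $\sigma>0$ on $X$. These are the extended conic functions of Lukšan [8]. They include the extended quadratic functions, for which $\varphi$ does not depend on $l$. A point $x\in X$ is *critical* (a Kuhn–Tucker point) if $g(x)^T(y-x)\ge0$ for all $y\in X$.

An *algorithm* is a deterministic procedure that knows $X$ but none of $\varphi$, $q$, $c$. It can make two kinds of requests.

- An *evaluation* at $x\in X$ returns $F(x)$ and $g(x)$. It costs 1.
- A perfect *line search* on a segment $[y,y']\subset X$ returns the global minimizer of $F$ on the segment (the one nearest to $y$ if there are several). It costs 2.

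All other computation is exact and free. We denote by $N(X)$ the least worst-case cost of an algorithm that finds a critical point of every function (1.1).

Finite algorithms are known for unconstrained extended quadratic functions [1], [15] and for Davidon's conic functions [3], [6], [9]. Lukšan [8] treated the whole class (1.1), assuming that $X$ contains every point his method needs. He finds $c$, minimizes $F$ on two hyperplanes $l=\text{const}$, and searches the line through the two minimizers. On a polytope this line becomes the piecewise linear path of Markowitz [11]. The idea of searching such a path to optimize a function of two criteria is due to Geoffrion [5]. Parametric paths can have exponentially many pieces, as shown by Murty [13], Amenta and Ziegler [2], Gärtner, Jaggi and Maria [4], and Mairal and Yu [10]. Those results bound the work of following a path with known data. We know of no earlier bounds on $N(X)$.

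Write $\log=\log_2$. We prove that $N(X)$ is finite exactly when $X$ is a polytope, and that

$$N(X)=2n+O(1)\qquad\text{for a simplex}, \tag{1.3}$$

$$N(X)=n\log6+O(1)\qquad\text{for a box}, \tag{1.4}$$

$$\max N(X)=\lfloor n/2\rfloor\log(m/n)+O(n), \tag{1.5}$$

where the maximum is over polytopes with at most $m$ facets, $m\ge2n$. The implied constants are absolute. Since $\log6=2.58\ldots$, the count $2n+O(1)$ of [8] survives on a simplex but is already impossible on a box. All the functions used in the lower bounds have a single critical point, so these bounds also apply to minimization. For (1.5), and for sets that are not polytopes, the functions are convex.

The main point in (1.3) and (1.4) is that identifying $q$ and searching the path cannot share their evaluations, so the two costs add. The reason is that $c$ can remain hidden until the identification is almost complete.

Section 2 describes the path. Section 3 gives an algorithm, which needs no regularity assumption. Section 4 proves (1.3) and (1.4) and shows that one line search is insufficient. Section 5 contains the lower bounds for convex functions.

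## 2. SOME PROPERTIES OF THE PATH OF MINIMIZERS

In Sections 2–4, $X$ is a polytope. For $t\in l(X)$ let $x(t)$ be the minimizer of $q$ on $X\cap\{l=t\}$, and put

$$p(t)=q(x(t)),\qquad \psi(t)=F(x(t)).$$

The function $p$ is strictly convex. A point $x\in X$ lies on the *path* $x(\cdot)$ if and only if, for some $\lambda\in R$,

$$(\nabla q(x)-\lambda c)^T(y-x)\ge0\quad\text{for all }y\in X. \tag{2.1}$$

For a face $\Phi$ of $X$, including $X$ itself, let $J_\Phi$ be the set of $t$ for which $x(t)$ is in the relative interior of $\Phi$. The first lemma collects standard facts (cf. [5], [11]).

**Lemma 2.1.** (a) The path is continuous. Each nonempty $J_\Phi$ is an interval or a point, and the path is affine on it.

(b) The critical points of $F$ are the points $x(t)$ with $\psi'_-(t)\le0\le\psi'_+(t)$. At an end of $l(X)$ the undefined inequality is omitted.

*Proof.* (a) The normal cone of $X$ is constant on the relative interior of $\Phi$. There (2.1) is preserved by convex combinations of pairs $(x,\lambda)$, which gives the second assertion. The function $p$ is convex and, by compactness, lower semicontinuous, so it is continuous on $l(X)$. Uniqueness of the minimizers now gives continuity of the path.

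(b) A critical point satisfies (2.1) with $\lambda=-\tau/\sigma$. The inequalities follow because the path leaves it along segments of $X$. Conversely, assume the inequalities, and let $s=y-x(t)$ with $y\in X$. Then $q(x(t)+\alpha s)\ge p(t+\alpha c^Ts)$ for $0\le\alpha\le1$, with equality at $\alpha=0$. In terms of directional derivatives,

$$g(x(t))^Ts\ \ge\ \sigma p'(t;c^Ts)+\tau c^Ts=\psi'(t;c^Ts)\ \ge\ 0.\qquad\square$$

The nonempty interiors of the sets $J_\Phi$ are called *cells*. Let $\nu(X)$ be the largest number of cells over all $q$ and $c$. Counting faces gives $\nu\le2^{n+1}$ for a simplex and $\nu\le3^n$ for a box.

We need long paths that pass through the interior, avoid faces of small dimension, and survive perturbation. The folding used below is in the spirit of [10] and [13]. A vertex is *nondegenerate* if it lies on exactly $n$ facets.

**Lemma 2.2.** Let $X$ be a box and $b=3$, or let $X$ have a nondegenerate vertex and $b=2$. There are a nonempty open set $U$ of strictly convex quadratic functions, a nonempty open set $V\subset R^n\setminus\{0\}$, and an open interval $I$ such that for all $q\in U$ and $c\in V$:

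(i) the minimizer $z$ of $q$ on $R^n$ is interior to $X$, and $l(z)\in I\subset l(X)$;

(ii) $x(I)$ meets no face of dimension less than 3;

(iii) $I$ meets at least $b^{n-3}$ cells.

*Proof.* We first work on $Q=[-1,1]^n$ for both values of $b$. Write $x=(\xi_1,\dots,\xi_n)$ and $r=n-3$. Define linear functions $a_1=6\xi_n$ and $a_{k+1}=b(2\xi_k-a_k)$, and take

$$q=\sum_{k=1}^r\varepsilon^k(\xi_k-a_k)^2+\xi_{n-2}^2+\xi_{n-1}^2+\xi_n^2,\qquad l=\xi_n .$$

This quadratic form is positive definite for $\varepsilon>0$, so $z=0$.

Let $\Pi$ be the projection of $R$ onto $[-1,1]$, and let $Z(a)=b(2\Pi(a)-a)$. On the path we have $\xi_{n-2}=\xi_{n-1}=0$ and $\xi_n=t$. The optimality conditions for $k\le r$ read

$$\xi_k=\Pi(w_k),\qquad w_k=\xi_k-\tfrac12\varepsilon^{-k}\,\partial q/\partial\xi_k. \tag{2.2}$$

The variable $\xi_k$ occurs only in the terms of the sum with index at least $k$. Hence $w_k=a_k+O(\varepsilon)$ on $Q$, and induction gives $w_k=Z^{k-1}(6t)+O(\varepsilon)$, uniformly in $t$.

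For $b=3$, the map $Z$ takes each of $(-3,-1)$, $(-1,1)$, $(1,3)$ onto $(-3,3)$, and we put $I=(-1/2,1/2)$. For $b=2$, it takes each of $(-2,-1)$, $(-1,0)$ onto $(-2,0)$, and we put $I=(-1/3,2^{-r}/6)$. In the latter case $Z^{k-1}(6t)\le1/2$ for $t\in\bar I$ and $k\le r$.

Thus each of the $b^r$ sequences of $r$ listed intervals is followed by $6t,Z(6t),\dots,Z^{r-1}(6t)$ for some $t\in I$. Fix $\varepsilon$ so small that $w_1,\dots,w_r$ lie in the same intervals at these $b^r$ values of $t$. For $b=2$ require also that all $w_k<1$ on $\bar I$.

Now perturb $q$ and $c$ slightly. For $t\in\bar I$, eliminating $\xi_n$ leaves a strictly convex problem on the fixed cube $[-1,1]^{n-1}$. So $x(t)$ is jointly continuous in $(q,c,t)$, and its last three coordinates remain in $(-1,1)$. The point $z$ also moves continuously. This gives (i) and (ii).

The multiplier $\lambda=(\partial q/\partial\xi_n)/c_n$ is continuous too, and (2.2) holds with $\partial q/\partial\xi_k-\lambda c_k$ in place of $\partial q/\partial\xi_k$. The strict inequalities for the $w_k$ therefore persist near each chosen $t$. They specify $b^r$ different faces, which gives (iii).

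For $b=2$, all coordinates of $x(t)$, $t\in I$, are less than 1. The conclusions then hold for every polytope with $Q\subset X\subset[-1,\infty)^n$. An affine change of variables brings any polytope with a nondegenerate vertex to this form. $\square$

## 3. AN ALGORITHM FOR POLYTOPES

Lemma 2.1 of [8] finds $c$ only when certain gradients are linearly independent, which a worst-case bound cannot assume. We therefore reverse the order and determine $\nabla q$ modulo $c$ before $c$ is known. The sample points are constructed from their Gale transform (see [17]). The symbol $\mathscr L$ denotes linear span.

Put $K=n+7$ for $n\ge9$ and $K=\binom{n+2}2$ for $4\le n\le8$. In all cases $K\ge\max(15,n+7)$.

**Lemma 3.1.** There are points $x_1,\dots,x_K\in X$, any $n+1$ of them affinely independent, with the following property. Let $A,B:R^n\to R^d$ be affine maps, with $d\ge n-2$ and $A$ onto. If $B(x_i)=\rho_iA(x_i)$ with $\rho_i>0$ for all $i$, then $B=\rho A$ for some $\rho>0$.

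*Proof.* For $n\le8$ take generic points, so that no nonzero polynomial of degree at most 2 vanishes at all of them. The components of the maps then satisfy $A_jB_k=A_kB_j$ identically. Since $A_1$ and $A_2$ are coprime of degree one, $B_1=\rho A_1$, and hence $B=\rho A$. Some $A(x_i)$ is nonzero, so $\rho>0$.

Let $n\ge9$. Take generic positive vectors $w_1,\dots,w_{n+1}\in R^5$ and put $w_{n+1+j}=-e_j$ for $1\le j\le5$. Any five of the $w_i$ are independent. No nonzero quadratic form vanishes at all of them, since the $-e_j$ leave only ten mixed coefficients and $n+1\ge10$. Rescaling the coordinates of the first $n+1$ vectors preserves both facts, so we may suppose that their sum is $(1,\dots,1)^T$.

Choose affinely independent $x_1,\dots,x_{n+1}\in X$ and set

$$x_{n+1+j}=\sum_{i\le n+1}(w_i)_j\,x_i,\qquad 1\le j\le5.$$

The affine dependences of these $n+6$ points form a five-dimensional space $H$. Its elements are the vectors $(\alpha(w_i))_i$, where $\alpha$ is a linear form on $R^5$. A nonzero element has at most four zero entries, so any $n+1$ of the points are affinely independent. Add $x_K$ in general position.

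Let $D=\operatorname{diag}(\rho_1,\dots,\rho_{n+6})$. The space $\{h\in R^{n+6}:\sum h_iA(x_i)=0\}$ has dimension at most 8 and contains both $H$ and $DH$. Hence $\dim(H\cap DH)\ge2$. So there are independent linear forms $\alpha,\beta$ and linear forms $\alpha',\beta'$ with

$$\alpha'(w_i)=\rho_i\alpha(w_i),\qquad \beta'(w_i)=\rho_i\beta(w_i)\qquad(i\le n+6).$$

The quadratic form $\alpha\beta'-\alpha'\beta$ vanishes at every $w_i$, so it is zero. It follows that $\alpha'=\rho\alpha$. Then $\rho_i=\rho$ for at least $n+2$ indices, and $B-\rho A$ vanishes on an affine basis. $\square$

**Lemma 3.2.** From the gradients $g_i=g(x_i)$, $1\le i\le K$, one can determine an affine map $v$ such that, for some $\rho>0$,

$$v(x)-\rho\nabla q(x)\in\mathscr L(c)\quad\text{for all }x. \tag{3.1}$$

*Proof.* A *fit* consists of a vector $c'\ne0$, an affine map $v':R^n\to R^n$ that is onto modulo $c'$, and numbers $\mu_i'>0$ such that $\mu'_ig_i-v'(x_i)\in\mathscr L(c')$ for all $i$. The set of fits depends only on the data. It contains the true fit, given by $c$, $\nabla q$ and $\mu_i=1/\sigma(x_i)$. We use two observations.

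(A) A subspace $E$ of dimension at most 2 that contains the vector $c'$ of a fit contains $g_i$ for at most three indices. Indeed, the corresponding $x_i$ lie in $\{x:v'(x)\in E\}$, an affine subspace of dimension at most 2.

(B) For two fits, the ratio $\mu_i''/\mu_i'$ is constant on the indices with $g_i\notin\mathscr L(c',c'')$. This is Lemma 3.1 applied to $v'$ and $v''$ modulo $\mathscr L(c',c'')$.

Suppose first that the vectors of all fits span a space $E$ of dimension at most 2. Choose any fit, with numbers $\mu_i^1$, and discard the indices with $g_i\in E$. By (B), $\mu_i^1=\rho\mu_i$ on the remaining indices.

Otherwise choose three fits with independent vectors $c^1,c^2,c^3$, and discard the indices with $g_i\in\mathscr L(c^1,c^2)\cup\mathscr L(c^1,c^3)$. On the remaining indices the three sequences of numbers are proportional. For some $j\ne k$ the vectors $c,c^j,c^k$ are independent. By (B), the ratio $\mu_i^1/\mu_i$ is constant on the remaining indices with $g_i\notin\mathscr L(c,c^j)$, and also on those with $g_i\notin\mathscr L(c,c^k)$. These two sets intersect, by (A) and $K>12$, so the constants have a common value $\rho$. For a remaining index in neither set we have $g_i\in\mathscr L(c)$.

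In both cases at least $K-6\ge n+1$ indices remain, and for each of them $\mu_i^1g_i-\rho\nabla q(x_i)\in\mathscr L(c)$. Let $v$ interpolate the vectors $\mu_i^1g_i$ at $n+1$ of these points. $\square$

**Lemma 3.3.** Given $v$ satisfying (3.1), two evaluations and one line search suffice to find either a critical point or $\mathscr L(c)$.

*Proof.* We have $g=\hat\sigma v+\hat\tau c$ on $X$, with $\hat\sigma>0$. Choose $\hat x\in X$ such that $v(\hat x)^T(y-\hat x)\ge0$ for all $y\in X$. Such a point exists by Brouwer's theorem, applied to the projection of $x-v(x)$ onto $X$. Evaluate $g(\hat x)$. If $\hat x$ is not critical, then $\hat\tau(\hat x)\ne0$, so we know the space

$$E_1=\mathscr L(v(\hat x),g(\hat x))=\mathscr L(v(\hat x),c).$$

If $\dim E_1=1$, we are done. Otherwise $v(\hat x)\ne0$, and $\{y:v(y)\in E_1\}$ is a two-dimensional plane. Choose an interior point $y$ of $X$ off this plane such that $s=y-\hat x$ satisfies $g(\hat x)^Ts<0$. Since $y$ is interior, $v(\hat x)^Ts>0$. After moving $y$ towards $\hat x$, we have $v^Ts>0$ on all of $[\hat x,y]$.

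A line search on this segment returns $x'\ne\hat x$ with $g(x')^Ts\le0$. Hence $\hat\tau(x')\ne0$, and an evaluation at $x'$ gives

$$E_2=\mathscr L(v(x'),g(x'))=\mathscr L(v(x'),c).$$

As $v(x')\notin E_1$, we obtain $E_1\cap E_2=\mathscr L(c)$. $\square$

**Algorithm 3.1.**

*Step 1:* Evaluate at $x_1,\dots,x_K$ and determine $v$ by Lemma 3.2.

*Step 2:* Apply Lemma 3.3. Stop if it gives a critical point. Otherwise choose a generator $c$ of the line it gives.

*Step 3:* Determine the path from (2.1), with $v$ in place of $\nabla q$. Let $t_0<\dots<t_M$ be the ends of its cells. Set $i:=0$ and $j:=M$.

*Step 4:* If $j=i+1$, go to Step 5. Otherwise set $k:=\lfloor(i+j)/2\rfloor$, evaluate at $x(t_k)$, and compute $\psi'_\pm(t_k)=g(x(t_k))^Tx'_\pm(t_k)$. Stop if $x(t_k)$ is critical. Set $i:=k$ if $\psi'_+(t_k)<0$, and $j:=k$ otherwise. Repeat Step 4.

*Step 5:* Return the result of a line search on $[x(t_i),x(t_j)]$.

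**Theorem 3.1.** On every polytope, Algorithm 3.1 finds a critical point with at most two line searches, and

$$N(X)\le K+6+\lceil\log\nu(X)\rceil=n+\log\nu(X)+O(1). \tag{3.2}$$

*Proof.* By (3.1), replacing $\nabla q$ by $v$ and rescaling $c$ does not change the set of points that satisfy (2.1). So Step 3 finds the true path. By Lemma 2.1, Step 4 preserves two conditions: $i=0$ or $\psi'_+(t_i)<0$, and $j=M$ or $\psi'_-(t_j)>0$. A minimizer of $\psi$ on the final interval is therefore interior to it or an end of $l(X)$. In either case it gives a critical point. Steps 1, 2, 4 and 5 cost at most $K$, $4$, $\lceil\log M\rceil$ and $2$. $\square$

**Comments.**

1) The theorem counts requests only. It makes no claim about arithmetic work or numerical stability.

2) If $F$ is known to be an extended quadratic function, choose positive multiples of the $g_i$ that are the values of an affine map. By Lemma 3.1 this map is $\rho\nabla q$. Thus $K=n+O(1)$ evaluations suffice on every convex body, and the larger costs proved below are caused by the second argument of $\varphi$.

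3) Since only two line searches are used, (1.3)–(1.5) remain true if a line search has any fixed cost of at least 2.

## 4. LOWER BOUNDS FOR POLYTOPES

We use the resisting oracle method of Nemirovsky and Yudin [14], in which the function is changed during the run without changing any answer already given. We identify a request with its point or segment and denote by $S$ the union of the requests answered so far. A change that preserves values and gradients on $S$ preserves all the answers.

In this section and the next, we make every algorithm end with an evaluation at its output. This raises its cost by 1, and it can then stop only when $S$ contains a critical point.

Call a function (1.1) *unimodal with mode* $t^*$ if $\varphi\in C^\infty$, $\psi'_+(t)<0$ for $t<t^*$, and $\psi'_-(t)>0$ for $t>t^*$. By Lemma 2.1, its only critical point is $x(t^*)$. The first lemma says that the mode can be moved freely along an untouched part of the path.

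**Lemma 4.1.** Let $I\subset l(X)$ be an open interval with $x(I)\cap S=\emptyset$, and let $F$ be unimodal with mode in $I$. For every nonempty open interval $I'\subset I$ there is a unimodal $\hat F$, with the same $q$ and $l$ and with mode in $I'$, whose values and gradients on $S$ are those of $F$.

*Proof.* Choose $\alpha<\alpha'<\alpha''<\beta''<\beta'<\beta$ in $I$ so that $(\alpha',\beta')$ contains the old mode and $[\alpha'',\beta'']$ lies in $I'$ and in one cell. Take a $C^\infty$ function $h\le0$ that vanishes outside $(\alpha,\beta)$ and satisfies

$$h'<0\ \text{ on }(\alpha,\alpha''],\qquad h''>0\ \text{ on }[\alpha'',\beta''],\qquad h'>0\ \text{ on }[\beta'',\beta).$$

The compact set $S\cap\{\alpha\le l\le\beta\}$ misses the path, so $q-p(l)\ge4\delta$ on it for some $\delta>0$. Choose a polynomial $\tilde p$ with $|\tilde p-p|<\delta$ on $[\alpha,\beta]$. Let $\chi\in C^\infty$ be nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $C>0$ put

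$$\hat F=F+C\,h(l)\,\chi\!\left(\frac{q-\tilde p(l)}{\delta}\right).$$

The added term and its gradient vanish on $S$. Its partial derivative with respect to $q$ is nonnegative, so $\sigma$ remains positive. On the path, $\hat\psi=\psi+Ch$.

We have $\hat\psi'_+<0$ for $t\le\alpha'$ and $\hat\psi'_->0$ for $t\ge\beta'$. The one-sided derivatives of $\psi$ are bounded, so for large $C$ these inequalities extend to $t\le\alpha''$ and $t\ge\beta''$. For large $C$ we also have $\hat\psi''>0$ on $[\alpha'',\beta'']$. Thus $\hat F$ is unimodal with mode in $(\alpha'',\beta'')$. $\square$

**Lemma 4.2.** In the situation of Lemma 4.1, suppose that all answers so far agree with $F$ and that $I$ meets $M$ cells. Then the algorithm can be forced to spend at least $\log(M+1)$ more.

*Proof.* Let the next request $T$ have cost $j\in\{1,2\}$. A point meets the relative interior of one face, and a segment meets the relative interiors of at most three. So the parameters with $x(t)\in T$ lie in at most $2^j-1$ of the sets $J_\Phi$.

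Delete the closures of these sets from $I$. At most $2^j$ open intervals remain, and together they meet at least $M+1-2^j$ cells. If $M+1>2^j$, then one of them, $I'$, meets $M'\ge1$ cells, where

$$M'+1\ge2^{-j}(M+1).$$

Move the mode into $I'$ by Lemma 4.1 and answer $T$ according to the new function. The hypotheses now hold for $S\cup T$ and $I'$, so no critical point has been touched. This can be repeated as long as the total further cost is less than $\log(M+1)$. $\square$

The next lemma is the usual argument for quadratic functions, adapted to line searches.

**Lemma 4.3.** Let $U$ be a nonempty open set of strictly convex quadratic functions. As long as the total cost is at most $n$, the requests can be answered so that the answers agree with some $q\in U$ whose unconstrained minimizer $z$ is not in $S$.

*Proof.* We keep $z$ outside the affine hull $A$ of $S$. Let $A'$ be the affine hull after the next request is added. It is spanned by at most $n$ points, so $A'\ne R^n$. If $z\notin A'$, no change is needed.

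If $z\in A'$, take an affine function $\alpha$ with $\alpha=0$ on $A$ and $\alpha(z)=1$, and a nonconstant affine function $\beta$ with $\beta=0$ on $A'$. Before answering, replace $q$ by $q+\delta\alpha\beta\in U$, with $\delta\ne0$ small. Values and gradients on $A$ are unchanged. Values on $A'$ are unchanged too, so the new minimizer could lie in $A'$ only by being $z$. But the new gradient at $z$ is $\delta\nabla\beta\ne0$. $\square$

**Theorem 4.1.** Every polytope satisfies $N(X)\ge\max\{n,\ \log\nu(X)-1\}$.

*Proof.* For the first bound, apply Lemma 4.3 to the quadratic functions with minimizer interior to $X$. It gives $N(X)+1>n$. For the second, choose $q$ and $c$ with $\nu(X)$ cells and a number $t^*$ in a cell. Apply Lemma 4.2 with $S=\emptyset$, $I=\operatorname{int}l(X)$ and $F=q-p'(t^*)\,l$. $\square$

Thus Algorithm 3.1 costs at most $2N(X)+O(1)$ on every polytope. We now show that on a box and on a simplex the two lower bounds add.

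**Theorem 4.2.** If $X$ is a box, then $N(X)\ge n\log6-7$. If $X$ is a polytope with a nondegenerate vertex, then $N(X)\ge2n-5$.

*Proof.* Take $b,U,V,I$ from Lemma 2.2. Answer by Lemma 4.3 up to, but not including, the first request that would raise the total cost above $n$. The algorithm cannot stop earlier, so it has spent at least $n-1$. Fix the resulting $q\in U$, with $z\notin S$.

The answers so far are those of $F=q$, which has the form (1.1) for every $c$. We are therefore still free to choose $c$.

For a face $\Phi$ of dimension at least 3, let $P_\Phi$ be the orthogonal projection onto its direction space. For each answered request $[y,y']$, where $y=y'$ is allowed, the condition

$$P_\Phi c\in\mathscr L\big(P_\Phi\nabla q(y),\,P_\Phi\nabla q(y')\big) \tag{4.1}$$

defines a proper subspace of vectors $c$. Choose $c\in V$ outside these finitely many subspaces.

We claim that $x(I)\cap S=\emptyset$. Suppose that $x\in x(I)$ lies on a request $[y,y']$. It is in the relative interior of a face $\Phi$ of dimension at least 3, and (2.1) gives $P_\Phi\nabla q(x)=\lambda P_\Phi c$. Here $\lambda\ne0$, since otherwise $x$ would minimize $q$ on $X$ and so equal $z$. Because $\nabla q$ is affine, (4.1) follows, which is a contradiction.

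The function $F=q$ is unimodal with mode $l(z)\in I$. Lemma 4.2 now yields

$$N(X)+1\ge(n-1)+(n-3)\log b .$$

Both assertions follow, since $2+3\log3<7$. $\square$

Theorems 3.1 and 4.2 prove (1.3) and (1.4). For $n\ge9$ they give

$$2n-5\le N(\text{simplex})\le2n+14,\qquad n\log6-7\le N(\text{box})\le n\log6+14.$$

The method of [8] needs only one perfect line search in the regular case. The second line search of Algorithm 3.1 cannot be removed.

**Theorem 4.3.** Let $X$ be a polytope. No algorithm of bounded cost that uses at most one line search finds a critical point of every function (1.1).

*Proof.* Choose coordinates so that $X$ lies in the half-space $\xi_1\ge0$ and coincides with it near $0$. Let $q=\frac12\|x+e_1\|^2$. Answer evaluations according to $q$, except that at $0$ we return the value $-\frac12$ and the gradient $-e_2$. We first show that any finite set of such answers agrees with a unimodal function.

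Let $c=e_1+\theta e_2$ with $0<\theta<1$. The minimizer of $q-\lambda l$ on the half-space is

$$y(\lambda)=\max(\lambda-1,0)\,e_1+\lambda\theta e_2 .$$

For every sufficiently small $\theta$, the points $y(\lambda)$ with $-1\le\lambda\le1+\theta$ lie in $X$, hence on the path, and include no evaluated point other than $0$. For $|t|\le\theta^2$ we have $p(t)=\frac12+t^2/(2\theta^2)$. Put $d=q-\frac12-l^2/(2\theta^2)$. Choose $\delta>0$ so that $d\ge3\delta$ at all evaluated points $x\ne0$ with $|l(x)|\le\theta^2$. Take $\chi$ as in Lemma 4.1, and take $C^\infty$ functions $h,\beta,\kappa$ as follows.

- $h\le0$ vanishes outside $(-\theta^2,\theta^2)$, with $h(0)=-1$ and $h'(0)=-1/\theta$. For some $t_1\in(0,\theta^2)$ it is nonincreasing on $(-\infty,0]$, convex on $[0,t_1]$, and nondecreasing on $[t_1,\infty)$.
- $0\le\beta\le1$, $\beta(0)=1$, and $\beta$ vanishes outside $(-\theta^2,\theta^2)$.
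- $\kappa(0)=0$, $\kappa'(0)=1$, $\kappa'\ge-\theta$, and $\kappa$ vanishes on $[\delta,\infty)$.

Define

$$F=q+h(l)\chi(d/\delta)+(\theta^{-1}-1)\,\beta(l)\,\kappa(d).$$

Then $\sigma\ge\theta$, and $F$ agrees with $q$ to first order at the evaluated points other than $0$. Also $F(0)=-\frac12$ and

$$g(0)=e_1-\theta^{-1}c+(\theta^{-1}-1)e_1=-e_2 .$$

Since $\psi=p+h$, the function $F$ is unimodal with mode in $(0,t_1)$. Its critical point has not been evaluated.

The algorithm must therefore eventually request its line search, on a segment $T$. Only now fix $\theta$, requiring in addition that $T$ meet the line $\theta e_2+\mathscr L(e_1)$ in at most one point. The interval $I=(0,l(y(1+\theta)))$ satisfies the hypotheses of Lemma 4.1, and it contains a nonempty open interval $I'$ with $x(I')\cap T=\emptyset$. Move the mode into $I'$ and answer the line search.

Each later evaluation touches at most one point of the path. By shrinking the interval and applying Lemma 4.1, we keep the critical point outside $S$ for any prescribed number of evaluations. $\square$

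## 5. LOWER BOUNDS FOR CONVEX FUNCTIONS

The functions of Section 4 need not be convex. If $X$ has a plane projection with many extreme points, convex functions are already hard.

**Lemma 5.1.** Let $l\ne0$ and $u$ be linear functions, and let $\Omega=\{(l(x),u(x)):x\in X\}$. Let $y_1,\dots,y_M\in X$ have distinct images in $\Omega$, each of which is an extreme point of $\Omega$ and the lowest point of $\Omega$ on its vertical line. Then

$$N(X)\ge\log(M+1)-1 .$$

This holds even if $F$ is known to be strongly convex and $C^\infty$, with a suitable fixed $q$ and this $l$ both given.

*Proof.* Put $q=u+\varepsilon\|x\|^2$. Call a set $Y\subset\{y_1,\dots,y_M\}$ *separated* from a request $T$ if some function $q-\lambda l-\eta$, with constants $\lambda$ and $\eta$, is negative on $Y$ and positive on $T$.

Let $l(T)=[\alpha,\beta]$. The points with $l(y_i)<\alpha$ form a separated set, as do those with $l(y_i)>\beta$; it suffices to take $|\lambda|$ large. If $T$ is a point, these two sets omit at most one $y_i$.

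Now let $\alpha<\beta$ and, for the moment, $\varepsilon=0$. The images of the points with $\alpha<l(y_i)<\beta$ lie strictly below the image of $T$, because they are lowest and extreme. So these points form a third separated set. Thus for every segment, three separated sets cover all but at most two of the $y_i$. Separation persists under small changes of $\varepsilon$ and of the ends of $T$. By compactness of $X\times X$, one $\varepsilon>0$ works for all segments. Fix it.

We maintain a function $F=\varphi(q,l)$ that agrees with all answers, where $\varphi$ is convex and $C^\infty$ and its first partial derivative has a positive lower bound. Such an $F$ is strongly convex. We also maintain a nonempty set $Y$ of the $y_i$ with

$$\max_YF<\min_SF. \tag{5.1}$$

Then no point of $S$ is a minimizer, so by convexity none is critical. Initially $F=q$, $S=\emptyset$ (with $\min_\emptyset=\infty$), and $Y$ contains all $M$ points.

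Let the next request $T$ have cost $j$, with $|Y|+1>2^j$. By the above, some nonempty $Y'\subset Y$ with $|Y'|+1\ge2^{-j}(|Y|+1)$ is separated from $T$ by a function $q-\lambda l-\eta$. Choose $\gamma$ strictly between the two sides of (5.1). Choose $\delta>0$ so small that

$$F_1=\gamma+\delta(q-\lambda l-\eta)<\min_SF\quad\text{on }X.$$

Let $\omega$ be a convex $C^\infty$ function equal to $\max(s,0)$ for $|s|\ge\zeta$, and put $\hat F=F+\omega(F_1-F)$. The map $(a,a')\mapsto a+\omega(a'-a)$ is convex, and its partial derivatives are nonnegative with sum 1. So $\hat F$ is again of the required form. Moreover,

$$0\le\hat F-\max(F,F_1)\le\zeta .$$

For small $\zeta>0$ we therefore have $\hat F=F$ near $S$, $\hat F<\gamma$ on $Y'$, and $\hat F>\gamma$ on $S\cup T$. Answer $T$ according to $\hat F$. This restores (5.1), and we can continue as long as the total cost is less than $\log(M+1)$. $\square$

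**Theorem 5.1.** The number $N(X)$ is finite if and only if $X$ is a polytope. The same holds when only strongly convex functions (1.1) are admitted.

*Proof.* Theorem 3.1 covers polytopes. By a theorem of Klee [7], a compact convex set all of whose two-dimensional projections are polygons is a polytope. So any other $X$ has an image $\Omega$ with infinitely many extreme points. Each of them is lowest or highest on its vertical line. After replacing $u$ by $-u$ if necessary, Lemma 5.1 applies for every $M$. $\square$

Polytopes whose projections have many vertices are known from [2]. The next proof includes a short construction, based on the sawtooth expansion of $t^2$ (cf. [16]).

**Theorem 5.2.** Let $m\ge2n$ and $r=\lfloor n/2\rfloor$. Every polytope with at most $m$ facets satisfies $N(X)\le r\log(m/n)+O(n)$. Some such polytope requires cost at least $r\log(m/n)-1$, even for strongly convex functions (1.1) with given $q$ and $l$.

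*Proof.* By McMullen's upper bound theorem [12], the polar of the cyclic polytope has the most faces among $n$-polytopes with a given number of facets. It is simple, and with at most $m$ facets it has at most $2\binom mr$ vertices. Hence $\nu(X)\le2^{n+1}(em/r)^r$, and (3.2) gives the upper bound.

For the lower bound let $k=\lfloor m/n\rfloor+1\ge3$ and

$$W=\operatorname{conv}\{(j/k,\ j^2/k^2,\ j\bmod2):\ j=0,\dots,k\}.$$

This is a three-dimensional polytope with at most $k+1$ vertices, so it has at most $2k-2\le2m/n$ facets. If $(t,s,t')\in W$ has convex weights $\pi_j$, then

$$s-t^2=k^{-2}\sum_{i<j}\pi_i\pi_j(i-j)^2\ \ge\ k^{-2}\,t'(1-t'), \tag{5.2}$$

with equality when only two consecutive indices have weight.

For $n=2r+1$ let

$$X=\{(t_0,s_1,t_1,\dots,s_r,t_r):\ (t_{i-1},s_i,t_i)\in W,\ 1\le i\le r\}.$$

For $n=2r$ project this set by omitting $t_r$. That replaces the last copy of $W$ by a polygon with $k+1\le2k-2$ sides. In both cases $X$ has at most $m$ facets. The projection of $W$ on its first and third coordinates contains $[\frac13,\frac23]\times[0,1]$. So some point $(\frac12,s,\frac12)$ is interior to $W$, and $X$ has nonempty interior.

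Put

$$l=t_0,\qquad u=\sum_{i=1}^rk^{2-2i}s_i-\sum_{i=1}^{r-1}k^{-2i}t_i .$$

Adding the inequalities (5.2) with weights $k^{2-2i}$ gives

$$u\ \ge\ l^2+k^{-2r}t_r(1-t_r)\ \ge\ l^2 .$$

Let $t_0\in[0,1]$ be a multiple of $k^{-r}$. Choose the triples successively, each with weight on two consecutive indices. Then $t_i$ is a multiple of $k^{i-r}$, so $t_r\in\{0,1\}$ and $u=l^2$. Thus $\Omega$ lies above the parabola $u=l^2$ and touches it in at least $k^r+1$ points. These points are extreme and lowest, and Lemma 5.1 completes the proof. $\square$

Theorem 5.2 proves (1.5). Note that the proof of Theorem 4.2 uses nonconvex functions, an unknown $c$, and the requirement that all requests stay in $X$. We have not determined the optimal constant on a box when $F$ is convex, when $c$ is given, or when requests may leave $X$.
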